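\documentclass[10pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem*{defin}{Definition}
\newtheorem*{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\tail}{\bar\rho}

\title{Markov--Krein identities for scaled completely random measures:
a classification and sharp lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Markov--Krein identity expresses a transform of a Dirichlet mean through one integral against the base measure. James extended it to Cauchy--Stieltjes transforms of every order $q$, using a continuum of such integrals, and pointed out that his method applies to other normalized completely random measures. We determine when finitely many integrals suffice. We consider all homogeneous completely random measures with no drift and infinite L\'evy measure, with laws scaled by any integrable power $T^{-d}$ of the total mass. The kernel of the transform may be any real function that is analytic at the origin and is not a polynomial. A finite identity forces the L\'evy measure to be gamma, or to have a density that is a finite sum of complex powers times powers of the logarithm. In both cases we find all admissible kernels. For the transform of order $q$, the least number of integrals is $r+1$ for a gamma process of shape $\theta$ with $q=\theta+r$, and $\ell(r+1)$ in the second case with $q=d+r$. Here $r$ is a non-negative integer and $\ell$ is the dimension spanned by the dilates of the L\'evy measure. In all remaining cases the number is infinite.
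\end{abstract}

\noindent{\small\emph{AMS subject classifications.} Primary 60G57; secondary 62E10, 62G05.\\
\emph{Keywords and phrases.} Beta-gamma process, completely random measure, Dirichlet process, Markov--Krein identity, Lukacs characterization.}

\section{Introduction}

Let $H$ be a non-atomic probability measure on a Polish space $\mathcal Y$, and write $H(g)=\int g\,dH$. If $P$ is a Dirichlet process with shape $\theta H$ and $g\ge0$ is bounded, then
\begin{equation}\label{MK}
\E\,(1+P(g))^{-\theta}=e^{-\theta H(\log(1+g))}.
\end{equation}
This formula of Cifarelli and Regazzini (1990) is known as the Markov--Krein identity [see Diaconis and Kemperman (1996)]. For the two-parameter process with $0<\alpha<1$ and $\theta>0$, Tsilevich (1999) and Vershik, Yor and Tsilevich (2001) give the analogue
\begin{equation}\label{MK2}
\E\,(1+P(g))^{-\theta}=\big[H((1+g)^\alpha)\big]^{-\theta/\alpha}.
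\end{equation}
In both formulas the law of $g$ under $H$ enters through a single integral. This is what makes them convenient for inversion.

James (2003) treats the Dirichlet transform of an arbitrary order $q>0$, complementing Lijoi and Regazzini (2004). He identifies it with the Laplace functional of a beta-gamma process, that is, a gamma process whose law is scaled by a power of its total mass. For an integer $n\ge0$ with $n>q-\theta$, his Theorem 4.1 gives
\begin{equation}\label{James}
\E\,(1+P(g))^{-q}
=\sum_{\p}\pi(\p|\theta)\,
\E\Big[e^{-\theta H(\log(1+Ug))}\prod_{C\in\p}H\big((1+Ug)^{-|C|}\big)\Big].
\end{equation}
The sum is over partitions of $\{1,\dots,n\}$, $\pi(\p|\theta)$ is the Ewens probability, and $U$ is beta$(q,\theta+n-q)$. Because of $U$, a continuum of integrals against $H$ now appears. In his closing remarks James explains that the method extends to other completely random measures and their scaled laws [see James (2002)], which in principle answers a question of Vershik, Yor and Tsilevich (2001). The general formulas, like the inversion formulas of Regazzini, Lijoi and Pr\"unster (2003), again involve a continuum of integrals. Later identities for the two-parameter process include those of James, Lijoi and Pr\"unster (2008) and, for the mean and variance, Dolera and Favaro (2026).

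How far can these results be improved? Can \eqref{James} be reduced to finitely many integrals? Does some other process, such as the normalized generalized gamma process, have a formula like \eqref{MK}, perhaps after changing the scaling and the kernel? We answer these questions for the following class.

\subsection{Preliminaries and outline}

Throughout, $\rho$ is a measure on $(0,\infty)$ satisfying
\begin{equation}\label{levy}
\int\min(1,s)\,\rho(ds)<\infty,\qquad \rho((0,\infty))=\infty .
\end{equation}
No density is assumed. Let $\mu=\sum_iJ_i\delta_{Y_i}$, where the $(J_i,Y_i)$ form a Poisson process with intensity $\rho(ds)H(dy)$. Put $T=\mu(\mathcal Y)$ and $P=\mu/T$. Fix a real $d$ with $Z=\E\,T^{-d}<\infty$, and define the scaled law by
\[
\E_d[X]=Z^{-1}\E[T^{-d}X].
\]
The choice $d=0$ gives the usual normalized random measure. We call $\rho$ \emph{gamma of shape $\theta$} if $\rho(ds)=\theta s^{-1}e^{-\beta s}ds$ with $\theta,\beta>0$. The scaled laws are then beta-gamma, up to a constant factor in $\mu$, and $P$ is Dirichlet for every admissible $d$. A stable $\rho$ of index $\alpha$ gives the two-parameter process with parameters $(\alpha,d)$ [see Pitman and Yor (1997)].

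A \emph{kernel} is a real power series $f(x)=\sum_{j\ge0}f_jx^j/j!$ that has positive radius of convergence and is not a polynomial. Polynomials are excluded because each moment of $P(g)$ always depends on finitely many moments of $g$.

\begin{defin}
The \emph{rank} $R(f)$ is the least $M$ for which there exist $\epsilon>0$, functions $\psi_1,\dots,\psi_M:[0,\epsilon]\to\mathbb R$ and a function $\Phi:\mathbb R^M\to\mathbb R$ such that
\begin{equation}\label{finite}
\E_d\,f(P(g))=\Phi\big(H(\psi_1\circ g),\dots,H(\psi_M\circ g)\big)
\end{equation}
for all simple measurable $g:\mathcal Y\to[0,\epsilon]$. If there is no such $M$, then $R(f)=\infty$.
\end{defin}

No regularity is required of $\Phi$ or the $\psi_i$. A lower bound on $R(f)$ therefore applies to every formula of the type \eqref{finite}, whatever special functions it uses.

We call $\rho$ \emph{polystable} if $\rho(ds)=k(s)\,ds/s$, where $k\ge0$ is a non-empty finite sum
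\begin{equation}\label{poly}
k(s)=\sum_j s^{-\alpha_j}Q_j(\log s),\qquad 0<\operatorname{Re}\alpha_j<1,
\end{equation}
with distinct complex $\alpha_j$ and non-zero complex polynomials $Q_j$. Its \emph{dimension} is $\ell=\sum_j(1+\deg Q_j)$. The stable measures are those of dimension one.

Our main result, Theorem \ref{main}, shows that only gamma and polystable measures admit a kernel of finite rank. It lists these kernels and computes the rank of every Cauchy--Stieltjes kernel. In particular, \eqref{James} reduces to finitely many integrals only when $q-\theta$ is a non-negative integer, and then exactly $q-\theta+1$ are needed.

The closest earlier results concern one-term factorizations. When no $f_j$ vanishes, rank one leads to partition probabilities of a product form, which Kerov (2006) showed to characterize the two-parameter family and its limits [see also Gnedin and Pitman (2006)]. Perman, Pitman and Yor (1992) and Gnedin, Haulk and Pitman (2010) characterize the same models by independence under size-biased deletion. Here independence is replaced by a dependence of arbitrary finite rank. The new results are the necessity statements and the exact ranks. The formulas attaining these ranks are instances of the calculus in James (2002, 2003).

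In Section 2 we identify $R(f)$ with the rank of an array of partition probabilities and derive two consequences that do not involve $f$. In Section 3 we deduce the form of $\rho$. Section 4 contains the classification, and Section 5 gives the optimal formulas and an example.

\section{Some results for scaled completely random measures}

For $v>0$ and $m\ge1$ write
\[
\Psi(v)=\int(1-e^{-vs})\rho(ds),\qquad \tau_m(v)=\int s^me^{-vs}\rho(ds).
\]
Let $p_1\ge p_2\ge\cdots$ be the weights of $P$. For a tuple $\n=(n_1,\dots,n_k)$ of positive integers put $|\n|=\sum_j n_j$ and
\[
G_\n=\sum_{i_1,\dots,i_k\ \mathrm{distinct}}p_{i_1}^{n_1}\cdots p_{i_k}^{n_k},
\qquad \pi(\n)=\E_d\,G_\n .
\]
The empty tuple is allowed, with $G_\emptyset=1$. The function $\pi$ is the exchangeable partition probability function of $P$. It is symmetric and strictly positive.

Let $\mathcal G_N$ be the span of the $G_\n$ with $|\n|=N$. Multiplying by $\sum_ip_i=1$ shows that $\mathcal G_N\subset\mathcal G_{N+1}$. The union $\mathcal G$ is an algebra of bounded variables. It contains all power sums of the weights, and so generates the same $\sigma$-field as $(p_i)$.

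We need two expressions for $\pi$. The Mecke formula [Last and Penrose (2017), Chapter 4] gives
\begin{equation}\label{mecke}
\E\big[e^{-vT}T^{|\n|}G_\n\big]=e^{-\Psi(v)}\prod_j\tau_{n_j}(v).
\end{equation}
As in James (2002), the gamma identity $T^{-a}=\Gamma(a)^{-1}\int_0^\infty v^{a-1}e^{-vT}dv$ then yields, for $|\n|+d>0$,
\begin{equation}\label{eppf}
\pi(\n)=\frac1{Z\,\Gamma(|\n|+d)}\int_0^\infty v^{|\n|+d-1}e^{-\Psi(v)}\prod_j\tau_{n_j}(v)\,dv .
\end{equation}
Next, for $G\in\mathcal G$ define a signed measure $\Lambda_G$ on $(0,\infty)$ by
\[
\int\varphi\,d\Lambda_G=\E\Big[T^{-d}G\int\varphi(s/T)\,\rho(ds)\Big].
\]
Apply the Mecke formula to the jump carrying the exponent $m$, and put $u=s/T$. This gives
\begin{equation}\label{odds}
Z\,\pi(m,\n)=\int\Big(\frac u{1+u}\Big)^m(1+u)^{-|\n|-d}\,\Lambda_{G_\n}(du),\qquad m\ge1 .
\end{equation}
The case $m=1$, $\n=\emptyset$ shows that $\Lambda_1$, and hence every $\Lambda_G$, is locally finite.

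\begin{prop}\label{rank}
For every kernel $f$, $R(f)$ is the rank of the array
\[
A(m;\n)=f_{m+|\n|}\,\pi(m,\n),
\]
whose rows are indexed by $m\ge1$ and whose columns are indexed by tuples $\n$.
\end{prop}

\begin{proof}
We may take $2\epsilon$ smaller than the radius of convergence of $f$. Since $H$ is non-atomic, the law $\nu$ of $g$ can be any finitely supported probability on $[0,\epsilon]$. Write $a_j=\int x^j\nu(dx)$. Expanding the moments of $P(g)$ over partitions gives
\[
F(\nu):=\E_d\,f(P(g))=\sum_{k\ge0}\frac1{k!}\sum_{\n=(n_1,\dots,n_k)}f_{|\n|}\,\pi(\n)\prod_j\frac{a_{n_j}}{n_j!}.
\]
The series converges absolutely and uniformly even over complex $\nu$ of total variation at most $2$, because the terms with $|\n|=N$ contribute at most $|f_N|(2\epsilon)^N/N!$. We may therefore differentiate term by term. For a finitely supported signed measure $\eta$ on $[0,\epsilon]$,
\begin{equation}\label{deriv}
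\frac{d}{dt}F(\nu+t\eta)\Big|_{t=0}
=\sum_{k\ge0}\frac1{k!}\sum_{\n=(n_1,\dots,n_k)}\eta(\phi_\n)\prod_j\frac{a_{n_j}}{n_j!},
\end{equation}
where $\phi_\n(x)=\sum_{m\ge1}A(m;\n)x^m/m!$. The rank of $A$ is the dimension of the span $V$ of the $\phi_\n$.

If two probabilities agree on $V$, then by \eqref{deriv} $F$ is constant on the segment joining them. Thus $R(f)\le\dim V$.

Conversely, suppose \eqref{finite} holds. Fix distinct $x_0,\dots,x_M\in(0,\epsilon]$. Choose real $\lambda_i$, not all zero, such that $\eta=\sum_i\lambda_i(\delta_{x_i}-\delta_0)$ annihilates $\psi_1,\dots,\psi_M$. If $\nu$ charges $0,x_0,\dots,x_M$, then $\nu+t\eta$ is a probability for small $|t|$, and \eqref{deriv} vanishes. By continuity it vanishes for every finitely supported probability $\nu$ on $[0,\epsilon]$.

Replace $\nu$ by its image under $x\mapsto zx$, where $0<z<1$, keeping $\eta$ fixed. The coefficient of $z^N$ in \eqref{deriv} is a polynomial in $(a_1,\dots,a_N)$. It vanishes on the convex hull of the moment curve, which has interior points, so all its coefficients vanish. Hence $\sum_i\lambda_i\phi_\n(x_i)=0$ for every $\n$. Any $M+1$ point evaluations are thus linearly dependent on $V$, and $\dim V\le M$.
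\end{proof}

We shall also use the sum and the ratio of two jumps. For a bounded measurable $\varphi$ on $(0,\infty)$ that vanishes near $0$, define a signed measure $B_\varphi$ on $(0,1)$ by
\[
\int\chi\,dB_\varphi=\iint\varphi(s+t)\,\chi\Big(\frac s{s+t}\Big)\rho(ds)\rho(dt).
\]
It is finite on compact subsets of $(0,1)$.

\begin{prop}\label{two}
Suppose that $R(f)=M<\infty$ for some kernel $f$. Then
\begin{enumerate}
\item[(i)] the space $W=\{\Lambda_G:G\in\mathcal G\}$ has dimension at most $M$;
\item[(ii)] the measures $B_\varphi$ span a space of dimension at most $M^2$.
\end{enumerate}
\end{prop}

\begin{proof}
The set $S=\{j:f_j\ne0\}$ is infinite, so $M\ge1$. We first show that $S$ has bounded gaps. Otherwise there is $j>M$ in $S$ with $j-1,\dots,j-M\notin S$. Take the rows $m=1,\dots,M+1$ of $A$ and, for each $i=1,\dots,M+1$, one column with $|\n|=j-i$. The resulting matrix is triangular with non-zero diagonal, contradicting Proposition \ref{rank}.

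(i) Fix $N$ and any $M+1$ tuples $\n_i$ with $|\n_i|=N$. Their columns satisfy a non-trivial linear relation, with coefficients $\lambda_i$. Put $G=\sum_i\lambda_iG_{\n_i}$ and $b=u/(1+u)$. By \eqref{odds}, the finite signed measure $b(1+u)^{-N-d}\Lambda_G(du)$ annihilates $b^{m-1}$ whenever $m\ge1$ and $m+N\in S$.

By the M\"untz theorem, a finite signed measure on $(0,1)$ is zero if its moments vanish along a set of positive integers with divergent sum of reciprocals. Hence $\Lambda_G=0$. So $\{\Lambda_G:G\in\mathcal G_N\}$ has dimension at most $M$. These spaces increase with $N$, which proves (i).

(ii) Let $u_1,\dots,u_M$ be a basis of the column space of $A$. For fixed $\n$, all rows and columns of the array
\[
(m,m')\longmapsto f_{m+m'+|\n|}\,\pi(m,m',\n)
\]
lie in that space. The array is therefore a linear combination of the $M^2$ products $u_a(m)u_{a'}(m')$.

Fix $K\ge2$, and choose $N\ge1$ with $2K+N\in S$ and $2K+N+d>0$. It follows that the matrix
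\[
\big(\pi(i,K-i,j,K-j,N)\big)_{1\le i,j<K}
\]
has rank at most $M^2$. By \eqref{eppf}, it is a positive multiple of the Gram matrix of the functions $\tau_i\tau_{K-i}$ for the strictly positive weight $v^{2K+N+d-1}e^{-\Psi(v)}\tau_N(v)$. These functions thus span a space of dimension at most $M^2$.

Now write $\sigma=s+t$ and $b=s/\sigma$, so that
\[
\tau_i(v)\tau_{K-i}(v)=\iint e^{-v\sigma}\sigma^{K-2}\,b^{i-1}(1-b)^{K-i-1}\,st\,\rho(ds)\rho(dt).
\]
The polynomials in $b$ that appear here span all polynomials of degree at most $K-2$, and $K$ is arbitrary. By uniqueness of Laplace transforms, the bilinear form
\[
(\varphi,\chi)\longmapsto\iint\varphi(\sigma)\chi(b)\,st\,e^{-\sigma}\rho(ds)\rho(dt)
\]
has rank at most $M^2$ for bounded $\varphi$ and polynomial $\chi$. The measure in this integral is finite, so by $L^1$ approximation the same bound holds for bounded measurable $\chi$. Finally, $st\,e^{-\sigma}=\sigma^2e^{-\sigma}\cdot b(1-b)$. Absorbing these two factors into $\varphi$ and $\chi$ proves (ii) for compactly supported $\varphi$. The general case follows by truncation, since vanishing of minors is preserved under limits.
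\end{proof}

\section{Properties of the L\'evy measure}

Put $\tail(x)=\rho((x,\infty))$. Recall that $\tail$ is \emph{slowly varying} at zero if $\tail(\lambda x)/\tail(x)\to1$ as $x\downarrow0$ for every $\lambda>0$. Since $\tail$ is monotone, it is enough that this hold for one $\lambda\ne1$. Slow variation implies that $\int_0^1s^z\rho(ds)<\infty$ for every $z>0$.

For polystable $\rho$, let $\mathcal E$ be the real span of the dilates $s\mapsto k(ts)$, $t>0$. Its complex span has the basis $s^{-\alpha_j}(\log s)^i$, $0\le i\le\deg Q_j$, so $\dim\mathcal E=\ell$. Integrability of $k$ against a power of $s$, near $0$ or near $\infty$, passes to all its dilates and hence to each $s^{-\alpha_j}$. It follows that $\int_0^1s^z\rho(ds)=\infty$ for small $z\ge0$, and that $\int_1^\infty s\,\rho(ds)=\infty$. Thus a polystable measure satisfies \eqref{levy}, its tail is not slowly varying at zero, and every admissible $d$ exceeds $-1$.

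The proof of the next result recovers $T$ from the small weights of $P$. This idea is familiar in the stable case [see Pitman (2003)].

\begin{prop}\label{notslow}
Suppose that $\tail$ is not slowly varying at zero. Then $W$ is finite-dimensional if and only if $\rho$ is polystable, and in that case $\dim W=\ell$.
\end{prop}

\begin{proof}
By the strong law for Poisson processes, $\#\{i:p_i>x\}/\tail(xT)\to1$ almost surely as $x\downarrow0$. For $t<T$ we have $\tail(xT)/\tail(xt)\le1$. For $t>T$ this ratio is at least $1$ and does not tend to $1$. Hence, almost surely,
\[
T=\sup\Big\{t\in\mathbb Q,\ t>0:\ \limsup_{x\downarrow0}\frac{\#\{i:p_i>x\}}{\tail(xt)}\le1\Big\}.
\]
So $T$ is a measurable function of the weights.

Let $\rho_t$ be the image of $\rho$ under $s\mapsto s/t$, and let $\varphi\in C_c(0,\infty)$. If every $\rho_t$ annihilates $\varphi$, then so does every $\Lambda_G$. Conversely, suppose that every $\Lambda_G$ annihilates $\varphi$. The integrable variable $T^{-d}\int\varphi\,d\rho_T$ is then orthogonal to the algebra $\mathcal G$, and is measurable for the $\sigma$-field that $\mathcal G$ generates. By the monotone class theorem it vanishes almost surely. The support of $T$ is $[0,\infty)$ [Sato (1999), Theorem 24.10], and $t\mapsto\int\varphi\,d\rho_t$ is continuous. So every $\rho_t$ annihilates $\varphi$.

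The families $(\Lambda_G)$ and $(\rho_t)$ therefore have the same common null space in $C_c(0,\infty)$. If either has a finite-dimensional span, the two spans coincide. For polystable $\rho$ this gives $\dim W=\ell$.

Suppose that $W$ is finite-dimensional. In the variable $\log s$, the span of the $\rho_t$ is a finite-dimensional, translation-invariant space of distributions. It is closed, hence invariant under differentiation, and so its elements solve a linear differential equation with constant coefficients [see Anselone and Korevaar (1964)]. Thus $\rho(ds)=k(s)ds/s$, with $k$ a finite sum of the form \eqref{poly} for some complex $\alpha_j$. Each $s^{-\alpha_j}$ is a combination of dilates of $k$, so it is integrable against $\min(1,s)ds/s$. This forces $0<\operatorname{Re}\alpha_j<1$.
\end{proof}

In the slowly varying case the weights need not determine $T$, and we use Mellin transforms instead. The next result supplies the moments needed for these transforms to exist.

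\begin{prop}\label{moments}
Suppose that $\tail$ is slowly varying at zero and that the $B_\varphi$ span a finite-dimensional space. Then
\begin{enumerate}
\item[(i)] $\hat\rho(z)=\int s^z\rho(ds)$ converges absolutely for $\operatorname{Re}z>0$;
\item[(ii)] $\hat\rho(z)=wz^{-L}(1+O(z))$ as $z\downarrow0$, for some $w>0$ and integer $L\ge1$;
\item[(iii)] $\E\,T^{-d-z}<\infty$ for all sufficiently small $z>0$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) For $\sigma>0$, let $\nu_\sigma$ be the restriction to $(0,\frac12]$ of $B_\varphi$ with $\varphi=1_{(\sigma,\infty)}$. For $R>\sigma$ and $0<x<\frac12$,
\begin{equation}\label{sandwich}
\rho((\sigma,R])\,\big[\tail(2xR)-\tail(\sigma)\big]\ \le\ \nu_\sigma((x,\tfrac12])\ \le\ \tail(x\sigma)\,\tail(\sigma/2).
\end{equation}
The lower bound counts the pairs with $2xR<s\le\sigma<t\le R$. The upper bound holds because every pair counted has $s>x\sigma$ and $t>\sigma/2$.

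Choose a basis $\nu_{\sigma_1},\dots,\nu_{\sigma_I}$ of the span of the $\nu_\sigma$. Choose $\delta\in(0,\frac12)$ so that its restrictions to $(\delta,\frac12]$ remain linearly independent. By equivalence of norms, the coordinates of $\nu_\sigma$ in this basis are bounded in absolute value by $C\nu_\sigma((\delta,\frac12])\le C\tail(\delta\sigma)^2$, with $C$ independent of $\sigma$. Hence
\[
\nu_\sigma((x,\tfrac12])\le C\,\tail(\delta\sigma)^2\sum_i\tail(x\sigma_i)\tail(\sigma_i/2).
\]
Divide by $\tail(x)$ and use the lower bound in \eqref{sandwich}. Let $x\downarrow0$ and then $R\to\infty$. Slow variation gives
\[
\tail(\sigma)\le C'\,\tail(\delta\sigma)^2\qquad\text{for all }\sigma>0 .
\]
Take $\sigma_0$ with $C'\tail(\sigma_0)\le\frac12$. By induction, $C'\tail(\sigma_0\delta^{-j})\le2^{-2^j}$. So $\tail$ decays faster than every power at infinity. Convergence at zero follows from slow variation.

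(ii) On $C_c^1(0,\infty)$ the map $\varphi\mapsto B_\varphi$ has finite rank. The map $\varphi\mapsto\varphi\rho$ has infinite rank, since $\rho$ has infinite support. We can therefore choose $\varphi$ with $B_\varphi=0$ and $\varphi\rho\ne0$. Put $\xi(\sigma)=\varphi(\sigma)/\sigma^2$. For $0<z<1$, integrating $b^z(1-b)^{2-z}$ against $B_\varphi$ gives
\[
\iint s^zt^{2-z}\xi(s+t)\,\rho(ds)\rho(dt)=0,
\]
the integral being absolutely convergent by (i). Therefore
\[
\hat\rho(z)\int t^{-z}\varphi(t)\,\rho(dt)=\iint s^zt^{2-z}\big[\xi(t)-\xi(s+t)\big]\rho(ds)\rho(dt).
\]
Since $|\xi(t)-\xi(s+t)|\le Cs$, the right side is analytic for $|\operatorname{Re}z|<1$. The integral on the left is entire, and is not identically zero because $\varphi\rho\ne0$. Thus $\hat\rho$ extends meromorphically to a neighbourhood of $0$. As $\hat\rho(z)\to\infty$ when $z\downarrow0$, it has a pole there, which is (ii).

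(iii) For $0<z<1$ we have $\int_0^\infty\Psi(v)v^{-z-1}dv=\Gamma(1-z)\hat\rho(z)/z$. Also $\Psi(v)\le\hat\rho(1)v$, so the part $v<1$ of this integral stays bounded as $z\downarrow0$. Hence
\begin{equation}\label{taub}
\int_0^\infty e^{-zx}\Psi(e^x)\,dx=wz^{-L-1}(1+O(z)),\qquad z\downarrow0 .
\end{equation}
Since $\Psi(e^x)$ is increasing, Karamata's Tauberian theorem [Feller (1971), XIII.5, Theorem 4] gives $\Psi(e^x)\sim wx^L/L!$ as $x\to\infty$. By the gamma identity,
\[
\E\,T^{-a}=\frac1{\Gamma(a)}\int_0^\infty v^{a-1}e^{-\Psi(v)}dv,\qquad a>0.
\]
This is finite for every $a>0$ if $L\ge2$, and for $0<a<w$ if $L=1$. Together with $\E\,T^{-d}<\infty$, this proves (iii) unless $L=1$ and $d\ge w$.

We exclude that case. If it occurred, integrability of $v^{d-1}e^{-\Psi(v)}$ and monotonicity of $\Psi$ would give $v^de^{-\Psi(v)}\to0$ as $v\to\infty$. Then $\Psi(e^x)-wx\to\infty$, and so
\[
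z\int_0^\infty e^{-zx}\big[\Psi(e^x)-wx\big]dx\to\infty\qquad\text{as }z\downarrow0 .
\]
But this quantity is bounded, by \eqref{taub}.
\end{proof}

The last step leads to the differential equation used by Lukacs (1955) to characterize the gamma law.

\begin{prop}\label{slow}
If $\tail$ is slowly varying at zero and some kernel has finite rank, then $\rho$ is gamma.
\end{prop}

\begin{proof}
Let $M$ be the rank. For $0\le i\le M$, let $\n_i$ consist of $i$ twos and $2(M-i)$ ones. By Proposition \ref{two}(i), there are $\lambda_i$, not all zero, such that $G=\sum_i\lambda_iG_{\n_i}$ satisfies $\Lambda_G=0$. By Propositions \ref{two}(ii) and \ref{moments}, Fubini's theorem applies for all small $z>0$ and gives
\[
0=\int u^z\,\Lambda_G(du)=\hat\rho(z)\,\E[T^{-d-z}G].
\]
Since $\hat\rho(z)>0$, uniqueness of Mellin transforms yields $\E[G\mid T]=0$. In particular $\E[e^{-vT}T^{2M}G]=0$. By \eqref{mecke}, this says that
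\[
\sum_{i=0}^M\lambda_i\big(\tau_2(v)/\tau_1(v)^2\big)^i=0,\qquad v>0 .
\]
The positive continuous function $\tau_2/\tau_1^2$ thus takes finitely many values, and so equals a constant $1/\theta$. As $(1/\tau_1)'=\tau_2/\tau_1^2$, we get $\tau_1(v)=\theta/(v+\beta)$ with $\beta\ge0$. Hence $s\rho(ds)=\theta e^{-\beta s}ds$, and \eqref{levy} forces $\beta>0$.
\end{proof}

\section{Functionals of scaled processes and finite Markov--Krein identities}

We can now state the classification. If $\rho$ is gamma of shape $\theta$, set $\kappa=\theta$ and $\ell=1$. If $\rho$ is polystable, set $\kappa=d$ and let $\ell$ be its dimension. In both cases $\kappa>-1$.

\begin{thm}\label{main}
Let $\rho$ satisfy \eqref{levy}, let $\E\,T^{-d}<\infty$, and let $f$ be a kernel.
\begin{enumerate}
\item[(i)] If $\rho$ is neither gamma nor polystable, then $R(f)=\infty$.
\item[(ii)] If $\rho$ is gamma or polystable, then $R(f)<\infty$ if and only if, near the origin, $f$ is a polynomial plus a finite complex linear combination of functions
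\[
(1+\lambda x)^{-\kappa-r},\qquad \lambda\in\mathbb C\setminus\{0\},\quad r\in\{0,1,2,\dots\}.
\]
When $\kappa+r=0$, this function is to be read as $\log(1+\lambda x)$.
\item[(iii)] If $\rho$ is gamma or polystable and $f(x)=(1+x)^{-q}$ with $q>0$, then
\[
R(f)=\begin{cases}\ell\,(q-\kappa+1)&\text{if }q-\kappa\in\{0,1,2,\dots\},\\ \infty&\text{otherwise.}\end{cases}
\]
\end{enumerate}
\end{thm}

\begin{proof}
Statement (i) follows from Propositions \ref{two}(i), \ref{notslow} and \ref{slow}.

For the rest, put $c_j=f_j/\Gamma(j+\kappa)$ for $j\ge1$, and write $c^{(N)}$ for the shifted sequence $(c_{m+N})_{m\ge1}$. We first describe the span $V_N$ of the columns of $A$ with $|\n|=N$.

In the gamma case the Ewens formula shows that $A(m;\n)$ equals $(m-1)!\,c_{m+|\n|}$ times a positive factor depending only on $\n$. Thus $V_N$ is spanned by $((m-1)!\,c_{m+N})_{m\ge1}$.

In the polystable case define
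\[
\gamma_e(m)=\int_0^\infty s^{m-1}\exp(-s)\,e(s)\,ds,\qquad e\in\mathcal E+s\mathcal E+s^2\mathcal E+\cdots .
\]
The map $e\mapsto\gamma_e$ is injective, because a finite signed measure with an exponential moment is determined by its moments. For each $v>0$ we have $v^m\tau_m(v)=\gamma_{k(\cdot/v)}(m)$. By \eqref{eppf}, the sequence
\[
m\longmapsto\Gamma(m+|\n|+d)\,\pi(m,\n)
\]
is an integral of elements of the $\ell$-dimensional space $\{\gamma_e:e\in\mathcal E\}$, and so belongs to it.

By Proposition \ref{notslow}, there is $N_0$ such that $\{\Lambda_G:G\in\mathcal G_N\}$ has dimension $\ell$ for $N\ge N_0$. For such $N$, \eqref{odds} and uniqueness in the Hausdorff moment problem show that the sequences $\pi(\cdot,\n)$ with $|\n|=N$ also span a space of dimension $\ell$. Therefore
\begin{equation}\label{VN}
V_N\subset\big\{(c_{m+N}\gamma_e(m))_{m\ge1}:e\in\mathcal E\big\},\quad\text{with equality for }N\ge N_0 .
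\end{equation}

(ii) In both cases, $A$ has finite rank if and only if the $c^{(N)}$ span a finite-dimensional space. For necessity in the polystable case, take $e=k$ in \eqref{VN} and note that $\gamma_k(m)>0$.

The shifts span a finite-dimensional space exactly when $(c_j)$ satisfies a linear recurrence with constant coefficients. Equivalently, for large $j$, $c_j$ is a finite linear combination of the sequences
\[
(-\lambda)^j\,\Gamma(j+\kappa+r)/\Gamma(j+\kappa),\qquad\lambda\ne0,\quad r=0,1,2,\dots,
\]
since the ratio of gamma functions is a polynomial in $j$ of degree $r$. Up to a non-zero constant, $(-\lambda)^j\Gamma(j+\kappa+r)$ is the $j$th derivative at $0$ of the function displayed in (ii), for every $j\ge1$. This proves (ii).

(iii) Here $(-1)^jc_j=\Gamma(j+q)/[\Gamma(q)\Gamma(j+\kappa)]\sim j^{q-\kappa}/\Gamma(q)$. If the rank is finite, the recurrence makes $\sum_j(-1)^jc_jz^j$ a rational function, with radius of convergence $1$. Its coefficients cannot then tend to zero, so $q\ge\kappa$. As $z\uparrow1$ it grows like a constant times $(1-z)^{-(q-\kappa+1)}$, so $q-\kappa$ is an integer.

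Suppose that $q-\kappa=r\in\{0,1,2,\dots\}$. Then $(-1)^jc_j$ is a polynomial of degree $r$. The shifts $c^{(N)}$, whether taken over all $N$ or only over large $N$, have the same span as the sequences $(-1)^mm^i$, $0\le i\le r$. In the gamma case the rank is therefore $r+1$.

In the polystable case, by \eqref{VN}, the rank is the dimension of the span of the sequences $m^i\gamma_e(m)$ with $0\le i\le r$ and $e\in\mathcal E$. Integration by parts gives
\[
m\,\gamma_e(m)=\gamma_{se-se'}(m),
\]
and the operator $e\mapsto se'$ preserves each space $s^i\mathcal E$. By induction on $r$, the span in question is the image under $\gamma$ of $\mathcal E+s\mathcal E+\dots+s^r\mathcal E$. This sum is direct, because the exponents of $s$ in $s^i\mathcal E$ have real parts in $(i-1,i)$. Its dimension is $\ell(r+1)$.
\end{proof}

We record some consequences for familiar models.

\begin{cor}\label{cor}
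Under the assumptions of Theorem \ref{main} the following hold.
\begin{enumerate}
\item[(i)] For the generalized gamma measure $\rho(ds)=Cs^{-1-\alpha}e^{-\beta s}ds$, with $0<\alpha<1$ and $C,\beta>0$, every kernel has infinite rank for every $d$. This includes the inverse Gaussian case.
\item[(ii)] The kernels $e^{-x}$ and $\cos x$ have infinite rank for every $\rho$ and $d$. So neither the Laplace transform nor the characteristic function of $P(g)$ has a finite identity.
\item[(iii)] The kernel $(1+x)^{-1}$ has finite rank for the Dirichlet process only when $\theta=1$, and for the two-parameter process with $0<\alpha<1$ only when $\theta\in\{0,1\}$.
\item[(iv)] The kernel $(1+x)^{-q}$, $q>0$, has rank one exactly in the cases \eqref{MK} and \eqref{MK2}. It has rank two exactly when $\rho$ is gamma and $q=\theta+1$, or $\rho$ is stable and $q=d+1$, or $\rho$ is a sum of two stable measures of different indices and $q=d$.
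\end{enumerate}
\end{cor}

\begin{proof}
The measure in (i) is not gamma, and it is not polystable because it has a finite first moment. For the kernels in (ii), the series $\sum_{j\ge1} f_jz^j/\Gamma(j+\kappa)$ is entire and is not a polynomial. It is therefore not rational, and $(c_j)$ satisfies no linear recurrence. Statements (iii) and (iv) follow from Theorem \ref{main}(iii). For (iv), note that a real function of the form \eqref{poly} with $\ell=2$ changes sign unless it has two distinct real exponents with positive coefficients.
\end{proof}

\section{What do the finite identities look like?}

The definition of rank involves only small simple functions $g$, which makes the lower bounds as strong as possible. The finite ranks in Theorem \ref{main}(iii) are nevertheless attained by formulas valid for every bounded $g\ge0$.

\begin{prop}\label{explicit}
Let $g\ge0$ be bounded and measurable, put $h=1+g$, and let $r\ge0$ be an integer. The sums below are over partitions $\p$ of $\{1,\dots,r\}$.
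\begin{enumerate}
\item[(i)] If $\rho$ is gamma of shape $\theta$ and $q=\theta+r$, then
\[
\E_d\,P(h)^{-q}=e^{-\theta H(\log h)}\sum_\p\pi(\p|\theta)\prod_{C\in\p}H(h^{-|C|}).
\]
This is a function of $r+1$ integrals against $H$.
\item[(ii)] If $q=d+r>0$, then
\[
\E_d\,P(h)^{-q}=\frac1{Z\,\Gamma(q)}\sum_\p\int_0^\infty v^{q-1}e^{-H(\Psi(vh))}\prod_{C\in\p}H\big(\tau_{|C|}(vh)\big)\,dv .
\]
If $\rho$ is polystable, this is a function of the $\ell(r+1)$ real integrals $H(h^{-i}e(1/h))$, where $0\le i\le r$ and $e$ runs through a basis of $\mathcal E$.
\end{enumerate}
\end{prop}

\begin{proof}
For (i), take $n=r$ in \eqref{James} and let $q\uparrow\theta+r$, so that $U\to1$ in law.

For (ii), write $\E_d\,P(h)^{-q}=Z^{-1}\E[T^r\mu(h)^{-q}]$. Apply the gamma identity to $\mu(h)^{-q}$, expand $T^r$ over partitions, and use the Mecke formula. If $\rho$ is polystable, then
\[
\Psi(vx)=\int_0^\infty(1-e^{-s})\,k\Big(\frac s{vx}\Big)\frac{ds}s,\qquad
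(vx)^i\tau_i(vx)=\int_0^\infty s^ie^{-s}\,k\Big(\frac s{vx}\Big)\frac{ds}s .
\]
For fixed $v$ and $i\ge1$, both expressions belong to $\mathcal E$ as functions of $1/x$. This gives the last assertion.
\end{proof}

For an example that is not a sum of stable measures, take
\[
k(s)=s^{-\alpha}\big(1+a\cos(\omega\log s)\big),\qquad 0<\alpha<1,\quad 0<a\le1,\quad \omega>0 .
\]
Put $\zeta=\alpha+i\omega$ and $D(z)=\Gamma(1-z)/z$. Then $\Psi(v)=D(\alpha)v^\alpha+a\operatorname{Re}[D(\zeta)v^\zeta]$. The ratio $\Psi(v)/v^\alpha$ is positive, continuous and periodic in $\log v$, so every $d>0$ is admissible. With $d=q$,
\[
\E_q\,P(h)^{-q}=\frac1{Z\,\Gamma(q)}\int_0^\infty v^{q-1}
\exp\Big\{-D(\alpha)v^\alpha H(h^\alpha)-a\operatorname{Re}\big[D(\zeta)v^\zeta H(h^\zeta)\big]\Big\}dv .
\]
The base measure enters through $H(h^\alpha)$ and the real and imaginary parts of $H(h^\zeta)$. By Theorem \ref{main}, no formula uses fewer than three real integrals. Letting $a\downarrow0$ recovers \eqref{MK2}.

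\begin{rem}
Scaling plays different roles in the two cases. For a polystable measure, the exponent $d$ selects the orders at which a finite identity exists. For the gamma process, the independence of $T$ and $P$ that underlies the beta-gamma calculus makes $d$ irrelevant, and the orders are fixed by $\theta$.
\end{rem}

\section*{Closing remarks}

The mixtures in the formulas of James (2002, 2003) are not a defect of his method. Within the class considered here, and outside the cases in Theorem \ref{main}, no finite list of integrals against the base measure determines the transform.

The theorem concerns exact identities for homogeneous measures without drift, scaled by powers of $T$. Other random probability measures can have finite identities. For example, let $P$ have $K$ independent $H$-distributed atoms with independent Dirichlet$(a,\dots,a)$ weights. The finite-dimensional form of \eqref{MK}, applied conditionally on the atoms, gives $\E\,P(h)^{-Ka}=[H(h^{-a})]^K$. The proof of Proposition \ref{rank} applies to any random weights placed on independent $H$-distributed atoms. It reduces the classification for such models to a question about their partition probabilities, which we have not settled.

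\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

\textsc{Anselone, P. M. and Korevaar, J.} (1964). Translation invariant subspaces of finite dimension. \emph{Proc. Amer. Math. Soc.} \textbf{15} 747--752.

\textsc{Cifarelli, D. M. and Regazzini, E.} (1990). Distribution functions of means of a Dirichlet process. \emph{Ann. Statist.} \textbf{18} 429--442.

\textsc{Diaconis, P. and Kemperman, J.} (1996). Some new tools for Dirichlet priors. In \emph{Bayesian Statistics 5} 97--106. Oxford Univ. Press.

\textsc{Dolera, E. and Favaro, S.} (2026). On the mean and variance of the Pitman--Yor process: Cifarelli--Regazzini-type identities and inversion formulas. arXiv:2608.10215.

\textsc{Feller, W.} (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.

\textsc{Gnedin, A., Haulk, C. and Pitman, J.} (2010). Characterizations of exchangeable partitions and random discrete distributions by deletion properties. In \emph{Probability and Mathematical Genetics} 264--298. Cambridge Univ. Press.

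\textsc{Gnedin, A. and Pitman, J.} (2006). Exchangeable Gibbs partitions and Stirling triangles. \emph{J. Math. Sci.} \textbf{138} 5674--5685.

\textsc{James, L. F.} (2002). Poisson process partition calculus with applications to exchangeable models and Bayesian nonparametrics. arXiv:math/0205093.

\textsc{James, L. F.} (2003). Functionals of Dirichlet processes, the Markov Krein identity and Beta-Gamma processes. arXiv:math/0310012. Revised version: \emph{Ann. Statist.} \textbf{33} (2005) 647--660.

\textsc{James, L. F., Lijoi, A. and Pr\"unster, I.} (2008). Distributions of linear functionals of two parameter Poisson--Dirichlet random measures. \emph{Ann. Appl. Probab.} \textbf{18} 521--551.

\textsc{Kerov, S.} (2006). Coherent random allocations, and the Ewens--Pitman formula. \emph{J. Math. Sci.} \textbf{138} 5699--5710. (Preprint, 1995.)

\textsc{Last, G. and Penrose, M.} (2017). \emph{Lectures on the Poisson Process}. Cambridge Univ. Press.

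\textsc{Lijoi, A. and Regazzini, E.} (2004). Means of a Dirichlet process and multiple hypergeometric functions. \emph{Ann. Probab.} \textbf{32} 1469--1495.

\textsc{Lukacs, E.} (1955). A characterization of the gamma distribution. \emph{Ann. Math. Statist.} \textbf{26} 319--324.

\textsc{Perman, M., Pitman, J. and Yor, M.} (1992). Size-biased sampling of Poisson point processes and excursions. \emph{Probab. Theory Related Fields} \textbf{92} 21--39.

\textsc{Pitman, J.} (2003). Poisson--Kingman partitions. In \emph{Science and Statistics: A Festschrift for Terry Speed} 1--34. IMS.

\textsc{Pitman, J. and Yor, M.} (1997). The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. \emph{Ann. Probab.} \textbf{25} 855--900.

\textsc{Regazzini, E., Lijoi, A. and Pr\"unster, I.} (2003). Distributional results for means of normalized random measures with independent increments. \emph{Ann. Statist.} \textbf{31} 560--585.

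\textsc{Sato, K.} (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge Univ. Press.

\textsc{Tsilevich, N. V.} (1999). Distribution of the mean value for certain random measures. \emph{J. Math. Sci.} \textbf{96} 3616--3623.

\textsc{Vershik, A. M., Yor, M. and Tsilevich, N. V.} (2001). Remarks on the Markov--Krein identity and quasi-invariance of the gamma process. \emph{Zap. Nauchn. Sem. POMI} \textbf{283} 21--36. Translation in \emph{J. Math. Sci.} \textbf{121} (2004) 2303--2310.

\endgroup
\end{document}
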